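# Poisson kernel and Wigner-Dyson statistics for a disordered system with extended, self-averaging eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hamiltonian $H=T+V$ on $M$ sites. Here $T$ is an arbitrary real symmetric matrix, and the site energies $V$ are independent, with a fixed bounded density that is positive on an interval and zero elsewhere. We make two assumptions on individual eigenfunctions near a reference energy: they have no voids, and one moment $M^{-1}\sum_x|\sqrt M\psi(x)|^p$, with $0<p<2$, tends to a constant. We prove that in the limit $M\to\infty$, conditionally on the local level density and the energy-averaged Green function, the levels have the statistics of the Gaussian orthogonal ensemble, the amplitudes at randomly chosen sites are independent Gaussians, and the scattering matrix for point contacts at these sites is distributed according to the Poisson kernel. The moment may be replaced by the inverse participation ratio if the density is continuous on its interval and the fourth powers are uniformly integrable. Dimension, geometry, and disorder strength are unrestricted. The two assumptions are not verified here for lattice models.

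## I. Introduction

Random-matrix theory makes three predictions for a small piece of disordered metal with time-reversal symmetry [1]. The levels are correlated like those of the Gaussian orthogonal ensemble (GOE). The eigenfunction amplitudes are independent Gaussians [2]. The $N\times N$ scattering matrix is distributed according to the Poisson kernel [3],
$$
P(S)\propto|\det(1-\bar S^\dagger S)|^{-(N+1)},\tag{1.1}
$$
where $\bar S$ is its average.

Brouwer [4] derived Eq. (1.1) from the Lorentzian ensemble, which for real symmetric $n\times n$ matrices has the density
$$
P(X)\propto\det(1+X^2)^{-(n+1)/2}.\tag{1.2}
$$
He suggested that a central limit theorem is at work, by which a fixed block of the Green function becomes Lorentzian as the system grows. For $N=1$ this holds in great generality, as shown by Mello (see Ref. [4]) and by Aizenman and Warzel [5]. For unitarily invariant ensembles the analogous statement was proved for all $N$ by Fyodorov, Khoruzhenko, and Nock [6]. For a Hamiltonian with impurities some hypothesis is needed, because an insulator transmits nothing between distant contacts. In Ref. [4] the connection to metals rests on the non-linear $\sigma$-model [7], which is not rigorous.

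Proofs of GOE statistics with diagonal disorder are known for certain long boxes [8], for finite-volume Anderson models [9], and for random regular graphs [10], in each case at weak disorder. Closest to the present work is the proof by He, Huang, and Wang [11] for regular graphs without a potential. They establish the joint Gaussian law of several eigenvectors by an entropy method for tree-like graphs [12]. They then combine the rotation invariance of this law with edge switching, to obtain loop equations that characterize the GOE [13].

This paper shows that all three predictions follow from a law of large numbers for *one* eigenfunction at a time. We assume that each eigenfunction extends over the whole sample and that one of its moments is self-averaging. No Gaussian law, no independence between eigenfunctions, and no local law for the Green function is assumed. The hypothesis is a standard signature of a metal: the $\sigma$-model predicts a relative variance of order $g^{-2}$ for the inverse participation ratio, where $g$ is the dimensionless conductance [14]. The result is therefore a rigorous form of the statement that $g\to\infty$ implies random-matrix statistics, for any hopping matrix and any fixed disorder strength.

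The main observation is that *every superposition of neighboring eigenfunctions is close to an eigenfunction of another sample*, which differs from the first at finitely many sites. The self-averaging moment must then have the same value for all superpositions, and this forces Gaussian amplitudes. The rest follows from symmetry and from the invariance of the Lorentzian ensemble under inversion. Neither Dyson Brownian motion nor loop equations are used.

Section II states the theorem and Sec. III constructs the limit $M\to\infty$. Superpositions are treated in Sec. IV. The distributions of the amplitudes, the scattering matrix, and the levels are found in Secs. V, VI, and VII. Section VIII discusses the hypotheses, and the appendix deals with the inverse participation ratio.

## II. Model and result

For each $M$ let
$$
H=T+\sum_{x=1}^M V(x)\,|x\rangle\langle x| .\tag{2.1}
$$
The matrix $T$ is real symmetric, and either deterministic or independent of $V$. The $V(x)$ are independent, with a bounded density $f$ that does not depend on $M$. We assume that $f$ is positive on an interval $(V_-,V_+)$, bounded or not, and zero elsewhere. Box, Gaussian, and Lorentzian disorder of any strength are included.

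The reference energy $E$ is independent of $H$ and uniform on an interval $I_M$ with $M|I_M|\to\infty$. If $\sqrt f\in H^1(\mathbb R)$, as for Gaussian or Lorentzian disorder, $E$ may instead be deterministic.

Let $\lambda_j$ be the eigenvalues and $\psi_j$ the real normalized eigenfunctions, taken with independent random signs. Put
$$
e_j=M(\lambda_j-E),\qquad v_j=\sqrt M\,\psi_j .
$$
The levels $e_j$ are numbered increasingly, with $e_0<0\le e_1$. Brackets $\langle\cdots\rangle$ denote the average over sites *in one sample*, so that $\langle v_jv_k\rangle=\delta_{jk}$. The following conditions are required for all $L,\epsilon>0$. Maxima run over the $j$ with $|e_j|\le L$, and an empty maximum is zero.

**Condition A (no voids):**
$$
\lim_{\delta\to0}\limsup_{M\to\infty}\mathbb P\big(\max_j\langle \mathbf 1\{|v_j|<\delta\}\rangle>\epsilon\big)=0 .
$$

**Condition B (self-averaging):** For one exponent $p$ and some constant $c$,
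$$
\lim_{M\to\infty}\mathbb P\big(\max_j|\langle|v_j|^p\rangle-c|>\epsilon\big)=0 .
$$

Point contacts $a=1,2,\ldots$ are placed at independent, uniformly chosen sites $x_a$. We write $V_a=V(x_a)$, $v_j(a)=v_j(x_a)$, and
$$
K_{ab}(z)=\langle x_a|(H-E-z/M)^{-1}|x_b\rangle=\sum_j\frac{v_j(a)v_j(b)}{e_j-z}.\tag{2.2}
$$
Finite blocks of this array are also denoted by $K$. If the first $N$ contacts are coupled to a lead by a fixed invertible real matrix $W$, the scattering matrix is [4]
$$
S=\frac{1+i\pi W^TK(0)W}{1-i\pi W^TK(0)W}.\tag{2.3}
$$

**Theorem.** *Assume Conditions A and B, with $0<p<2$. The levels, the amplitudes $v_j(a)$, and $K$ are jointly tight. In every subsequential limit the levels have a density $\nu\ge0$, possibly random, and there are no levels if $\nu=0$. On the event $\nu>0$ one has $K_{ab}(iY)\to m_a\delta_{ab}$ as $Y\to\infty$, with $\operatorname{Im}m_a>0$. On this event, for every $N$ and conditionally on $\nu,m_1,\ldots,m_N$:*

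1. *The amplitudes $v_j(a)$, $j\in\mathbb Z$, $a\le N$, are independent centered Gaussians of variance $\operatorname{Im}m_a/\pi\nu$, independent of the levels.*
2. *With $m=\operatorname{diag}(m_1,\ldots,m_N)$,*
$$
K(0)=\operatorname{Re}m+(\operatorname{Im}m)^{1/2}K^0(\operatorname{Im}m)^{1/2},\tag{2.4}
$$
*where $K^0$ has the Lorentzian distribution (1.2). The matrix $S$ has the distribution (1.1), with $\bar S$ obtained by substituting $m$ for $K(0)$ in Eq. (2.3).*
3. *The unfolded levels $\pi\nu e_j$ form the bulk point process of the GOE, with density $1/\pi$.*

*The same holds for $p=4$, provided that $f$ is continuous on $(V_-,V_+)$ and, for all $L,\epsilon>0$,*
$$
\lim_{R\to\infty}\limsup_{M\to\infty}\mathbb P\big(\max_j\langle v_j^4\,\mathbf 1\{|v_j|>R\}\rangle>\epsilon\big)=0 .\tag{2.5}
$$

Conditions A and B hold with $p=1$ if the histogram of $v_j^2$ converges in probability, for all $j$ in the window, to a fixed law without an atom at zero. In particular, *for the Hamiltonian (2.1) the Porter-Thomas law for individual eigenfunctions implies Wigner-Dyson statistics.* The theorem also allows other histograms. This is needed at finite disorder, where the local density of states $\operatorname{Im}m_a/\pi$ varies from site to site.

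Until the appendix we take $0<p<2$.

## III. Microscopic limit

We use three standard bounds, valid for every $T$ with a constant $C$ that depends only on $\sup f$ [15]. Averaging over a single site energy gives
$$
\mathbb E\sum_{e_j\in B}v_j(x)^2\le C|B|,\qquad \mathbb P(|K_{aa}(z)|>R)\le C/R .\tag{3.1}
$$
The expected number of levels in an interval $B$ is at most $C|B|$ (Wegner). The probability of two or more levels in $B$ is at most $C|B|^2$ (Minami).

For $a\ne b$, orthonormality gives
$$
\mathbb E\Big|\sum_{|e_j|\ge L}\frac{v_j(a)v_j(b)}{e_j-z}\Big|^2=\mathbb E\sum_{|e_j|\ge L}\frac1{|e_j-z|^2}.\tag{3.2}
$$
This is $O(1/L)$ at fixed $z$, and $O(1/Y)$ for $L=0$, $z=iY$.

To a site $x$ we attach the data consisting of $V(x)$, the diagonal Green function at $x$ as a function of $z$ in the upper half plane, and the sequence $(v_j(x))_j$. Let $\mu_M$ be the empirical distribution of these data over the sites. For indices outside the spectrum we set $e_j=\pm\infty$, $v_j=0$.

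We also introduce independent copies $V'_a$ of the site energies. For a finite set $F$ of contacts, let $H'$ be obtained from $H$ by replacing $V_a$ with $V_a'$ for $a\in F$. The sites are distinct with probability tending to one, and then $H'$ has the same law as $H$.

By Eqs. (3.1) and (3.2) we can pass to a subsequence along which the levels (in $[-\infty,\infty]$), $\mu_M$, the contact data, the $V_a'$, and $K$ converge jointly in law. We include in this list countably many of the maxima occurring in the hypotheses, for $H$ and for each $H'$. By Skorokhod's theorem we may take the convergence to be almost sure. From now on the symbols denote the limits.

The finite levels are distinct and locally finite. Let $\mathcal F$ be generated by the levels and $\mu=\lim\mu_M$. Given $\mathcal F$, the data of the contacts are independent with law $\mu$. Condition A gives $v_j(a)\ne0$ whenever $e_j$ is finite.

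The tail bounds (3.1) and (3.2) are uniform in $M$. Hence the series (2.2) for $a\neq b$ remains valid in mean square, and for all $a,b$
$$
K_{ab}(z)-K_{ab}(z')=(z-z')\,u_a(z)\cdot u_b(z'),\qquad u_a(z)=\Big(\frac{v_j(a)}{e_j-z}\Big)_j\in\ell^2 .\tag{3.3}
$$
The finite-$M$ vectors $u_a(i)$ converge componentwise, and their norms converge because $\|u_a(i)\|^2=\operatorname{Im}K_{aa}(i)$. Therefore $u_a(z)$ converges in $\ell^2$ and $K(z)$ converges, locally uniformly away from the levels. This includes real $z$.

**Property 1 (stationarity).** *The limit law is invariant under the translations $e_j\to e_j-\tau$, $K(z)\to K(z+\tau)$, with the amplitudes carried along and the $V_a$ fixed.*

Indeed, a shift of $E$ by $\tau/M$ changes its law by $o(1)$ in total variation. For deterministic $E$ we shift all site energies instead, which moves their joint law by a squared Hellinger distance $O(\tau^2/M)$.

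By the ergodic theorem, either there are no finite levels, or they have the same density $\nu>0$ in both directions. We condition on the second event throughout, assuming that it has positive probability.

For a real vector $w$ put $k(z)=w^TK(z)w$. The function $(k-i)/(k+i)$ is bounded and analytic, so its value at $i+iY$ is a Poisson average of its values on the line $\operatorname{Im}z=1$. By the ergodic theorem it converges almost surely as $Y\to\infty$. The limit is the conditional expectation given the $\sigma$-field $\mathcal I$ of translation-invariant events, and it lies inside the unit disk when $k$ is not constant. (This use of stationarity is as in Ref. [5].) Together with Eq. (3.2) we obtain
$$
K_{ab}(iY)\to m_a\delta_{ab},\qquad\operatorname{Im}m_a>0 .\tag{3.4}
$$
It follows that $\operatorname{Im}K(z)$ is positive definite for $\operatorname{Im}z>0$.

For any block containing $F$, the Green function of $H'$ is given by
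$$
K'(z)^{-1}=K(z)^{-1}+t,\tag{3.5}
$$
where $t$ is diagonal, with $t_a=V_a'-V_a$ on $F$ and zero elsewhere. The event $\nu>0$ for $H$ implies the same event for $H'$. The two have equal probability, so they coincide. Interchanging $V_a$ and $V_a'$ now gives:

**Property 2 (resampling).** *A function of $K$ and $(V_a)$ that is unchanged by the replacement (3.5) is independent of $(V_a)_{a\in F}$. These variables are independent with density $f$.*

## IV. Superpositions of eigenfunctions

For a real sequence $\phi\in\ell^2$ define
$$
J\phi=\sum_j\phi_jv_j\in L^2(\mu),\qquad\Phi(\phi)=\int|J\phi|^p\,d\mu .
$$
At finite $M$ the map $J$ is an isometry, so in the limit it is a contraction, by Fatou's lemma. Since $p<2$, the function $\Phi$ is continuous. For the same reason, if $\phi^M\to\phi$ in $\ell^2$, the finite-$M$ value of $\Phi$ at $\phi^M$ converges to $\Phi(\phi)$. Condition B says that $\Phi=c$ on the coordinate vectors, and $c>0$ by Condition A.

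**Proposition.** *Almost surely,*
$$
\Phi(\phi)=c\|\phi\|^p\quad\text{for all }\phi\in\ell^2 .\tag{4.1}
$$

Let $\mathcal R$ be the closure of the set of vectors that satisfy this equality. We show in three steps that $\mathcal R=\ell^2$.

### A. Eigenfunctions of a modified sample

Call a real diagonal matrix $t$ on $F$ *admissible* if $V_a+t_a\in(V_-,V_+)$ for all $a\in F$.

**Lemma.** *Almost surely, the following holds for every finite $F$, every admissible $t$, and every real $e$ that is not a level. If the kernel of $1+tK(e)$ is one-dimensional and spanned by $w$, then $\sum_aw_au_a(e)\in\mathcal R$.*

*Proof.* The function $\det(1+tK(z))$ has only real zeros, because $w=-tKw$ makes $w^\dagger Kw$ real.

First take $t_a=V_a'-V_a$. At finite $M$, a solution of $w=-tK(e)w$ gives the eigenfunction
$$
\sum_aw_a(H-E-e/M)^{-1}|x_a\rangle
$$
of $H'$. Its coefficients in the basis $\psi_j$ are proportional to $\sum_aw_au_a(e)$. By Hurwitz's theorem, a zero $e$ of the limiting determinant is a limit of zeros at finite $M$. Since the limiting kernel is one-dimensional, the corresponding null vectors can be normalized to converge to $w$. Condition B for $H'$ then gives the claim.

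The $V'_a$ are independent of all other data, and $f$ is positive on $(V_-,V_+)$. By Fubini's theorem the claim holds for Lebesgue-almost every admissible $t$. Any admissible $t$ is a limit of such matrices. Hurwitz's theorem again provides nearby real zeros, whose kernels are one-dimensional and converge to that of $1+tK(e)$. Since $\mathcal R$ is closed, the claim follows. ∎

Now fix a rational $e$ and write $K=K(e)$, $u_a=u_a(e)$. Each $K_{ab}(z)$ has nonzero residues, so its zeros are discrete. By stationarity, almost surely $e$ is not a level and $K_{ab}\ne0$ for all $a,b$.

We use the lemma in the reverse direction. Given a real vector $w$ with finite support $F$, put
$$
t_a=-w_a/(Kw)_a ,\tag{4.2}
$$
so that $(1+tK)w=0$. Call $a\in F$ *good* if $(Kw)_a\neq0$ and $V_a+t_a\in(V_-,V_+)$. This is an open condition on $w$.

Suppose that all contacts in $F=\{1,\ldots,n\}$ are good. The matrix $\operatorname{diag}(w)(K+t^{-1})\operatorname{diag}(w)$ has off-diagonal elements $w_aK_{ab}w_b$ and vanishing row sums. By Kirchhoff's matrix-tree theorem its kernel is one-dimensional if
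$$
\sum_{\text{spanning trees of }F}\ \prod_{\text{edges }ab}w_aK_{ab}w_b\ne0 .
$$
This polynomial in $w$ is not identically zero. The monomial $w_1^{n-1}w_2\cdots w_n$ comes only from the star centered at $1$, and its coefficient is $\prod_{b>1}K_{1b}\neq 0$. So the lemma applies after an arbitrarily small change of $w$, and $\sum_aw_au_a\in\mathcal R$.

### B. Arbitrary source strengths

If $(V_-,V_+)=\mathbb R$, all contacts are good for almost every $w$. Otherwise we replace a strong change at one contact by weak changes at many similar contacts.

After a small change of $w$ we may assume $|F|\ge2$. Suppose that contact $1\in F$ is not good. The variables
$$
\big(V_l,\ K_{ll},\ u_l,\ (K_{lb})_{b\in F\setminus\{1\}}\big),\qquad l\notin F\setminus\{1\},
$$
form an infinite exchangeable sequence in a separable metric space. Almost surely, therefore, there is a sequence of distinct contacts $l\notin F$ along which they converge to the value for $l=1$. This holds simultaneously for all $F$. By Ramsey's theorem and a diagonal argument we may also assume that $K_{ll'}\to\kappa\in[-\infty,\infty]$ as $l\ne l'$ tend to infinity along this sequence.

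Put $\alpha=\sum_{b\in F\setminus\{1\}}K_{1b}w_b$. A small change of $w$ ensures that $\alpha+\kappa w_1\ne0$. Define $\tilde w$ by removing contact $1$ and giving the weight $w_1/k$ to each of $k\ge 2$ contacts of the sequence. As these contacts move out along the sequence, $\sum\tilde w_au_a\to\sum w_au_a$, and $(K\tilde w)_b\to(Kw)_b$ for $b\in F\setminus\{1\}$. At each new contact,
$$
(K\tilde w)_l\to\alpha+\frac{w_1}{k}\big[K_{11}+(k-1)\kappa\big].
$$
The right-hand side, possibly infinite, is bounded away from zero for large $k$. Hence $t_l=O(1/k)$. Since $V_l\to V_1\in(V_-,V_+)$, the new contacts are good if $k$ is large and they are taken far enough along the sequence. The contacts that were good remain good.

After finitely many such steps all contacts are good. We conclude that, for all rational $e$,
$$
\mathcal V(e):=\overline{\operatorname{span}}\{u_a(e):a\ge1\}\subset\mathcal R .\tag{4.3}
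$$

### C. Completeness

Let $G(e)$ be the compact operator of multiplication by $(e_j-e)^{-1}$. Given $\mathcal F$, the $u_a(e)$ are independent samples, so they are dense in the support of their law. A vector $y$ is orthogonal to all of them precisely if $JG(e)y=0$. Thus
$$
\mathcal V(e)^\perp=\ker JG(e),\qquad\mathcal V(e)=\overline{\operatorname{Ran}\,G(e)J^*}.\tag{4.4}
$$
It remains to prove that $\mathcal N=\ker J$ vanishes. This requires an argument, because in the limit part of the norm may be lost to a vanishing fraction of the sites.

Write $G=G(0)$ and $\mathcal V=\mathcal V(0)$. By Eq. (4.4),
$$
G\mathcal V^\perp\subset\mathcal N,\qquad G\mathcal N^\perp\subset\mathcal V .\tag{4.5}
$$
On $\mathcal V$ we have $\|J\phi\|^p\ge\Phi(\phi)=c\|\phi\|^p$. Hence $\mathcal V\cap\mathcal N=0$ and $\mathcal V+\mathcal N$ is closed. If $y$ is orthogonal to this sum, then $Gy\in\mathcal V\cap\mathcal N$, so $y=0$. There is therefore a bounded projection $Q$ onto $\mathcal N$ along $\mathcal V$. Its adjoint projects onto $\mathcal V^\perp$ along $\mathcal N^\perp$, and Eq. (4.5) gives $QG=GQ^*$.

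Suppose $\mathcal N\ne0$. Then $QG$ is a nonzero compact self-adjoint operator. It has an eigenvector $\phi\in\mathcal N$ with a real eigenvalue $1/e_*\neq0$, which means that $(1-e_*G)\phi\in\mathcal V$. Multiplication by $e_j/(e_j-e)$ maps $\mathcal V$ into $\mathcal V(e)$. Hence
$$
\Big(\frac{e_j-e_*}{e_j-e}\,\phi_j\Big)_j\in\mathcal V(e).
$$
Let $e\to e_*$ through the rationals. If $e_*$ is not a level, these vectors converge to $\phi$. If $e_*=e_k$, they converge to $\phi$ after addition of $\phi_k(e_k-e)u_1(e)/v_k(1)\in\mathcal V(e)$. In both cases $\phi\in\mathcal R$, so that $\Phi(\phi)>0$. This contradicts $J\phi=0$, and the proposition is proved.

## V. Amplitude distribution

We now apply the equimeasurability argument of Plotkin and Rudin [16]. Let $\gamma=(\gamma_j)$ be a sequence of independent standard Gaussians, and $c_p=\mathbb E|\gamma_0|^p$. For finitely supported $\phi$, Eq. (4.1) reads
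$$
\int\Big|\phi_0+\sum_{j\ne0}\phi_j\frac{v_j}{v_0}\Big|^p\,\frac{|v_0|^p}{c}\,d\mu
=\mathbb E\,\Big|\phi_0+\sum_{j\ne0}\phi_j\frac{\gamma_j}{\gamma_0}\Big|^p\,\frac{|\gamma_0|^p}{c_p}.
$$
The law of a real variable $r$ with finite $p$th moment is determined by the function $\phi_0\mapsto\mathbb E|\phi_0+r|^p$. The reason is that the Fourier transform of $|r|^p$ is a nonzero multiple of $|k|^{-1-p}$ for $k\ne0$. By the Cramér-Wold theorem, the sequences $(v_j/v_0)$ and $(\gamma_j/\gamma_0)$ therefore have the same law under the two weighted measures.

It follows that
$$
\rho^2=\lim_{n\to\infty}\frac1n\sum_{j=1}^nv_{\pm j}^2
$$
exists in $(0,\infty)$, $\mu$-almost everywhere, and is the same for both signs. If $X$ is a bounded function of a sequence with $X(-v)=X(v)$, then $X(v/\rho)\,\rho^p/|v_0|^p$ depends only on the ratios $v_j/v_0$. Hence
$$
\int X(v/\rho)\,\frac{c_p\rho^p}{c}\,d\mu=\mathbb EX(\gamma).\tag{5.1}
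$$

The weight $\rho^p$ and the restriction to even $X$ are removed by stationarity. Let $\rho_a$ be the value of $\rho$ at contact $a$, put $g_j(a)=v_j(a)/\rho_a$, and adjoin independent random signs $\epsilon_a$ on which translations act trivially. Let $\hat{\mathbb P}$ have the density $\prod_{a\le N}(c_p\rho_a^p/c)$ with respect to $\mathbb P$. It is stationary, because the $\rho_a$ are translation invariant. By Eq. (5.1), under $\hat{\mathbb P}$ the marks $\epsilon_ag_j(a)$ are independent standard Gaussians, independent of the levels.

Let $X$ be a bounded function of the marked levels in $[-L,L]$, and let $X^\circ$ be $X$ minus its conditional expectation given the levels. Translates of $X^\circ$ by distinct multiples of $3L$ are orthogonal, so their averages tend to zero in mean square. Every bounded invariant variable $Z$ therefore satisfies $\hat{\mathbb E}ZX^\circ=0$. This shows that the conditional law of the marks, given the levels, does not change if we also condition on $\mathcal I$.

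The density of $\hat{\mathbb P}$ is positive and $\mathcal I$-measurable, and the signs $\epsilon_a$ are $\mathcal I$-measurable too. We obtain:

**Property 3.** *Given the levels and $\mathcal I$, the $g_j(a)$ are independent standard Gaussians under $\mathbb P$.*

Finally,
$$
\operatorname{Im}m_a=\lim_{Y\to\infty}\sum_j\frac{Y\,v_j(a)^2}{e_j^2+Y^2}=\pi\nu\rho_a^2 .
$$
Since $\nu$ and the $m_a$ are invariant, this proves statement 1.

## VI. Scattering matrix distribution

Define $K^0$ by Eq. (2.4), and put $S^0=(1+iK^0)(1-iK^0)^{-1}$. We show that the law of $S^0$ is invariant under
$$
S^0\to US^0U^T\tag{6.1}
$$
for all unitary $U$. An invariance of this kind was conjectured by Wigner and established for random matrices by Brouwer, Frahm, and Beenakker [17]. It was proposed as a route to the circular ensemble by Lewenkopf and Weidenmüller [18].

### A. Orthogonal transformations

With $g_j=(g_j(1),\ldots,g_j(N))^T$, Eqs. (3.3) and (3.4) give
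$$
K^0=i+\frac1{\pi\nu}\lim_{Y\to\infty}\sum_jg_jg_j^T\Big(\frac1{e_j}-\frac1{e_j-iY}\Big).\tag{6.2}
$$
By Property 3, the invariance (6.1) holds for orthogonal $U$, conditionally on the levels and $\mathcal I$.

### B. Phase shifts

Introduce the self-energies
$$
\Sigma(z)=\operatorname{diag}(V_a)-K(z)^{-1},\qquad\Sigma_a=V_a-1/m_a,\qquad\Sigma_\infty=\operatorname{diag}(\Sigma_a).
$$
We have $\operatorname{Im}m_a=|m_a|^2\operatorname{Im}\Sigma_a$, and
$$
K-m=m(\Sigma-\Sigma_\infty)K,\qquad K-m^*=m^*(\Sigma-\Sigma_\infty^*)K .
$$
Substitution into $S^0=-(\operatorname{Im}m)^{-1/2}(K-m)(K-m^*)^{-1}(\operatorname{Im}m)^{1/2}$, in the limit $z\to0$, gives
$$
S^0=D\hat SD,\qquad D=\operatorname{diag}\frac{|V_a-\Sigma_a|}{V_a-\Sigma_a},\tag{6.3}
$$
where $\hat S$ is a function of $\Sigma(\cdot)$ alone. We claim that, given $\mathcal C=(\nu,\Sigma_1,\ldots,\Sigma_N)$, the vector $(V_1,\ldots,V_N)$ is independent of $\hat S$, and also independent of $S^0$.

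The first claim follows from Property 2. Resampling these site energies does not change $\Sigma(\cdot)$. It does not change $\nu$ either, because the levels interlace under each rank-one change.

For the second claim, note that by Eqs. (3.4) and (3.5) resampling finitely many contacts changes none of the $\Sigma_a$. By Property 2 the whole sequence $(V_a)$ is independent of the whole sequence $(\Sigma_a)$. The law of large numbers shows that the empirical law of the pairs $(V_a,\Sigma_a)$ is a product measure, with first factor $f$. This empirical law is the law of a pair given $\mathcal F$. Hence $(V_1,\ldots,V_N)$ is independent of $(\mathcal F,\mathcal C)$. By Property 3 the $g_j$ are independent of the levels, $\mathcal C$, and the $V_a$ taken together. The second claim now follows from Eq. (6.2).

Given $\mathcal C$, the law of $S^0$ therefore equals the law of $D\hat SD$ for almost every fixed $(V_1,\ldots,V_N)\in(V_-,V_+)^N$. The corresponding matrices $D$ form a set of positive measure in the torus of diagonal unitary matrices. The elements of the torus that preserve the law of $S^0$ thus form a closed subgroup of positive measure, which must be the entire torus.

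### C. Poisson kernel

Orthogonal matrices and diagonal phases generate the unitary group, which acts transitively on symmetric unitary matrices by Eq. (6.1). Hence $S^0$ belongs to the circular orthogonal ensemble, conditionally on $\mathcal C$ and $V_1,\ldots,V_N$. These variables determine $\nu$ and $m$. The Cayley transform maps the circular ensemble to the Lorentzian ensemble [4], so $K^0$ has the distribution (1.2).

The matrix $X=\pi W^TK(0)W$ then has a density proportional to $|\det(X-\bar X)|^{-(N+1)}$, where $\bar X=\pi W^TmW$. The invariant measure for $S$ is proportional to $|\det(1-iX)|^{-(N+1)}dX$, and
$$
|\det(1-\bar S^\dagger S)|\propto\frac{|\det(X-\bar X)|}{|\det(1-iX)|}.
$$
This gives Eq. (1.1) and proves statement 2.

## VII. Level distribution

We recover the levels by letting the number of contacts grow. The same device was used by Borodin and Olshanski [19] to decompose measures on infinite Hermitian matrices.

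Write $y_j=\pi\nu e_j$, and let $K^0_n$ be the matrix $K^0$ for $n$ contacts. Decompose it as
$$
K_n^0=\sum_{|y_j|\le L}\frac{g_jg_j^T}{y_j}+R .
$$
Condition on the levels. By Eq. (2.2), the off-diagonal elements of $R$ have mean square $\sigma_L^2=\sum_{|y_j|>L}y_j^{-2}$. The law of $R$ is orthogonally invariant, so $(R_{aa}-R_{11})/2$ has the same mean square for $a\neq1$. Therefore
$$
\mathbb E\operatorname{tr}(R-R_{11})^2\le5n^2\sigma_L^2 .
$$
The number $R_{11}$ does not depend on $n$. Hence $\|R\|/n$ tends to zero in probability if first $n\to\infty$ and then $L\to\infty$.

For fixed $L$, the vectors $g_j/\sqrt n$ become orthonormal as $n\to\infty$. By Weyl's inequality the ordered positive and negative eigenvalues of $K_n^0/n$ converge to the numbers $1/y_j$. Equivalently,
$$
\operatorname{spec}\big[n(K^0_n)^{-1}\big]\to\{y_j\}\tag{7.1}
$$
vaguely, in probability.

For $n\ge N$, conditionally on $\nu,m_1,\ldots,m_N$, the matrix $K_n^0$ is Lorentzian, and so is its inverse [4]. The left-hand side of Eq. (7.1) thus consists of the points $n\tan(\theta_k/2)$, where the $\theta_k$ are eigenphases of the circular orthogonal ensemble of size $n$. These points converge in law to the bulk process of the GOE with density $1/\pi$ [20]. This proves statement 3, and completes the proof for $0<p<2$.

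## VIII. Conclusion

We have shown that, for a real Hamiltonian with independent site energies, the absence of voids and the self-averaging of one eigenfunction moment imply Gaussian amplitudes, the Poisson kernel for randomly placed point contacts, and GOE level statistics. Under these hypotheses Eq. (2.4) is the central limit theorem proposed in Ref. [4]. Three examples indicate the role of the hypotheses.

First, they can be satisfied. Let $T$ have the distribution (1.2), let $I_M$ shrink to a point, and put $Z=V-E+i$. A change of variables gives
$$
(H-E)^{-1}=\operatorname{Re}Z^{-1}+|Z|^{-1}T_0|Z|^{-1},
$$
with $T_0$ Lorentzian and independent of $Z$. Up to an error of small norm, $T_0/M$ has bounded rank and uniformly distributed eigenvectors. Each eigenfunction with $|e_j|\le L$ is therefore close to $|Z|^{-1}$ times a vector in a random subspace of bounded dimension. Its histogram tends to a fixed mixture of Gaussians, so Conditions A and B hold.

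Second, Condition A cannot be dropped. The direct sum of two independent copies of the first example satisfies Condition B, but its levels form a superposition of two independent sequences.

Third, the reality of $T$ is essential. Let $M$ be odd, let $\Pi$ be the cyclic shift, and take $T=i(1-\Pi)(1+\Pi)^{-1}$. The substitution $\psi=(1+\Pi)u$ gives
$$
|\psi(x)|^2\propto\frac1{1+(V(x)-\lambda)^2},\qquad\sum_x\arctan(V(x)-\lambda)\in\pi\mathbb Z .
$$
Conditions A and B hold, but the levels are asymptotically equidistant. The proof fails at Eq. (4.2), where $t_a$ is no longer real.

The argument gives no rate of convergence. Conditions A and B are expected to hold throughout the metallic phase of the three-dimensional Anderson model [14], but we have not proved this. The theorem reduces the random-matrix description of that phase to these two statements about a single eigenfunction.

## Appendix: Inverse participation ratio

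We prove the theorem for $p=4$. Sections VI and VII use Condition B only through Property 3 and the formula $\operatorname{Im}m_a=\pi\nu\rho_a^2$, so it suffices to establish these.

**1. Fourth moments.** By Eq. (2.5), $J$ is an isometry, so that $\mathcal V(0)=\ell^2$. Equation (2.5) for $H'$ justifies the limit $M\to\infty$ in the lemma. Sections IV A and IV B then show that the vectors with $\Phi(\phi)=c\|\phi\|^4$ are dense. By Fatou's lemma $J$ is bounded from $\ell^2$ to $L^4(\mu)$, so $\Phi$ is continuous and Eq. (4.1) holds. Polarization gives
$$
\int v_jv_kv_lv_n\,d\mu=\frac c3(\delta_{jk}\delta_{ln}+\delta_{jl}\delta_{kn}+\delta_{jn}\delta_{kl}).\tag{A1}
$$

In particular, the averages of the $v_l^2$ converge in $L^2(\mu)$ to a nonzero function $\rho^2$. The differences $v_l^2-\rho^2$ are orthogonal, with squared norm $2c/3$. Substituting this decomposition into Eqs. (3.3) and (3.4), we find that
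$$
s=\lim_{Y\to\infty}\sum_l\Big(\frac1{e_l-i}-\frac1{e_l-iY}\Big)
$$
exists, and that
$$
K_{aa}(i)-m_a=s\rho_a^2+\sum_l\frac{v_l(a)^2-\rho_a^2}{e_l-i}.\tag{A2}
$$

**2. Vanishing matrix elements.** Let $h(V,\Sigma)$ be a bounded real function such that $\int f(V)h(V,\Sigma)|V-\Sigma|^{-2}dV=0$ whenever $\operatorname{Im}\Sigma>0$. Write $h_a=h(V_a,\Sigma_a)$. We claim that
$$
h_{jk}:=\int h\,v_jv_k\,d\mu=0\quad\text{for all }j,k.\tag{A3}
$$

Consider $B(Y)=Y\,\mathbb E\,h_1h_2|K_{12}(iY)|^2$. Averaging over the two contacts, and then over translations, gives
$$
B(Y)=\mathbb E\sum_{j,k}\frac{Yh_{jk}^2}{(e_j-iY)(e_k+iY)}
=\pi\,\mathbb E\sum_{e_j\in[0,1]}\sum_k\frac{4Y^2h_{jk}^2}{4Y^2+(e_j-e_k)^2}.
$$
The sums converge absolutely because $\sum_kh_{jk}^2\le\sup h^2$. Thus $B(Y)$ is nonnegative and increasing, and it suffices to show that it tends to zero.

Put $\Sigma_1(z)=V_1-1/K_{11}(z)$. Resampling $V_1$ changes neither $\Sigma_1(z)$, nor $K_{12}/K_{11}$, nor $h_2$. By Property 2 we may replace $h_1$ in $B(Y)$ by its average $\bar h_Y$ over $V_1$ with the normalized weight proportional to $f(V_1)|V_1-\Sigma_1(iY)|^{-2}$. This average is bounded and tends to zero almost surely.

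The mean of $Y|K_{12}(iY)|^2$ over contact $2$ is $\operatorname{Im}K_{11}(iY)$, whose mean over $V_1$ is at most $\pi\sup f$. Hence $B(Y)\le C\,\mathbb E|\bar h_Y|\to0$, which proves Eq. (A3).

**3. Rotation invariance.** We add a contact $0$ and vary its site energy. Write $v_l=v_l(0)$ and $\mathbf v_l=(v_l(1),\ldots,v_l(N))$, and let $\partial=\partial/\partial V_0$. Comparison of the poles in $\partial K_{ab}=-K_{a0}K_{0b}$ gives
$$
\partial e_l=v_l^2,\qquad\partial v_l=-v_lK^{(l)},\qquad\partial\mathbf v_l=v_l\sum_{n\ne l}\frac{v_n\mathbf v_n}{e_l-e_n},\tag{A4}
$$
where $K^{(l)}$ is the regular part of $K_{00}$ at $e_l$. Put $\sigma=\sum_l(1+e_l^2)^{-1}$. By interlacing, the changes of $s$ and $\sigma$ may be summed term by term. Thus $\partial s$ and $\partial\sigma$ are absolutely convergent combinations of the $v_l^2$.

Fix $j\neq k$ and $n\ge\max(|j|,|k|)$. Let $\Psi$ be a smooth function of $s$, $\sigma$, $(e_l)_{|l|\le n+1}$, and $(\mathbf v_l)_{|l|\le n}$. We take it compactly supported in the region where the levels are strictly ordered and $e_0<0<e_1$. We also take it odd in $\mathbf v_j$, odd in $\mathbf v_k$, and even in each other $\mathbf v_l$. Then $v_jv_k\Psi$ does not depend on the signs of the eigenfunctions, and it is continuously differentiable in $V_0$.

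Let $\varphi(V,\Sigma)$ be smooth and compactly supported in $(V_-,V_+)\times\{\operatorname{Im}\Sigma>0\}$, with $0\le\varphi\le f$. The function
$$
h=\frac1f\Big(\partial_V\varphi-2\varphi\operatorname{Re}\frac1{V-\Sigma}\Big)
$$
satisfies the assumptions of step 2, because $fh|V-\Sigma|^{-2}=\partial_V(\varphi|V-\Sigma|^{-2})$. Integration over $V_0$, using Property 2, gives
$$
0=\mathbb E\,\frac{\partial(\varphi\,v_jv_k\Psi)}{f}
=\mathbb E\,v_jv_k\Big[h\Psi+\frac\varphi f(\zeta\Psi+\partial\Psi)\Big],\tag{A5}
$$
where $\zeta=2\operatorname{Re}m_0-K^{(j)}-K^{(k)}$.

All terms are integrable. Indeed, on the support of $\Psi$, Eqs. (A1), (A2), and (A4) bound the $L^2(\mu)$ norms of $\zeta$ and $\partial\Psi$ by $C\big(1+\sum_{a=1}^N\operatorname{Im}K_{aa}(i)\big)$.

The first term in Eq. (A5) vanishes by Eq. (A3). In the others we let $\varphi/f\to1$, by dominated convergence, and then average over contact $0$. Each of $\zeta$, $\partial s$, $\partial\sigma$, and $\partial e_l$ lies in the closed span of the functions $v_q^2$, $q\in\mathbb Z$. This span is orthogonal to $v_jv_k$ by Eq. (A1). Only the terms with $\partial\mathbf v_l$ survive, and they give
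$$
\mathbb E\,\frac{(\mathbf v_k\cdot\nabla_{\mathbf v_j}-\mathbf v_j\cdot\nabla_{\mathbf v_k})\Psi}{e_j-e_k}=0 .
$$
For test functions of any other parity this identity holds because of the random signs of the eigenfunctions.

Given the levels, the law of the sequence $(\mathbf v_l)$ is therefore invariant under rotations in each coordinate plane $(j,k)$, and under sign changes. By the theorem of Schoenberg, Freedman, and Dawid [21], an infinite sequence of vectors with this invariance is a mixture of independent, identically distributed centered Gaussian sequences. The covariance matrix is the limit of the averages of $\mathbf v_l\mathbf v_l^T$, which equals $\operatorname{Im}m/\pi\nu$ by Eq. (3.4). Hence the $g_l(a)=v_l(a)/\rho_a$ are independent standard Gaussians, independent of the levels. The averaging argument of Sec. V, now without a weight, gives Property 3. ∎
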